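# Finding Worst-Case Influence Functions under Interval Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each edge parameter of an $n$-node social network is only known to lie in an interval. A seed set is then judged by the parameter setting under which it compares worst with the best $k$ seeds for that setting. He and Kempe asked whether such a setting can be found efficiently, even approximately. We show that the answer depends sharply on the diffusion model.

For the Linear Threshold model, we give an $O(k\log^2 n)$-approximation on all networks and an $O(k)$-approximation on acyclic ones. Under Gap-ETH, a factor $o(k)$ is impossible.

For the Independent Cascade model, it is NP-hard, already for $k=1$, to tell a seed that is optimal under every setting from one that can fall short by a factor $n^{1/2-\epsilon}$. If only designated nodes count toward influence, the gap grows to $n^{1-\epsilon}$, and this exponent is optimal. If all nodes count, we give an $\tilde O(n^{4/5})$-approximation, and an $\tilde O(\sqrt{knd})$-approximation on acyclic networks of depth $d$. The exponent $1/2$ is thus tight for constant $k$ and shallow acyclic networks.

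When all nodes count, column generation yields the same approximation factors for Robust Influence Maximization with a randomized set of $k$ seeds. Unless $\mathrm{NP}=\mathrm{RP}$, the exponent $1/2$ is tight for that problem in the same regime.

## 1 Introduction

Influence Maximization asks for $k$ seed nodes from which a behavior spreads as widely as possible. Its input includes the strength of every social tie. These strengths must be estimated from scarce data, so seeds should perform well under all parameter values that the data leave possible.

### 1.1 Modeling Uncertainty by Intervals

In the *Perturbation Interval* model of He and Kempe [9, 10], an adversary picks each edge parameter from a given interval. We call such a choice a *scenario*. The robust ratio $\rho(S)$ of a seed set $S$ is the minimum, over all scenarios, of its influence divided by the optimum for that scenario.

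For an explicit list $\Sigma$ of scenarios, He and Kempe [10] obtain a $(1-1/e)$-approximation, up to a small additive error, using $O(k\ln|\Sigma|)$ seeds. Intervals give rise to exponentially many scenarios, and the guarantee becomes vacuous. It is not even clear how to evaluate a proposed seed set.

They therefore ask whether an approximately worst-case scenario for a given seed set can be found efficiently. They point out two uses of such an algorithm: testing heuristics, and optimizing by column generation.

### 1.2 Our Approach and Results

We address three questions:

1. How well can a worst-case scenario be approximated?
2. Does the answer depend on the diffusion model?
3. What does column generation achieve?

The table summarizes our answers to the first two, for the discrete-time Linear Threshold (DLT) and Independent Cascade (DIC) models. All nodes count equally toward influence, except in the last row.

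| Setting | Approximation factor | Hardness |
|---|---|---|
| DLT, acyclic | $O(k)$ | no $o(k)$, under Gap-ETH |
| DLT, all networks | $O(k\log^2 n)$ | no $o(k)$, under Gap-ETH |
| DIC, acyclic of depth $d$ | $O(\sqrt{knd}\,\log n)$ | $n^{1/2-\epsilon}$, for $k=1$ and $d\le n^\epsilon$ |
| DIC, all networks | $\tilde O(\min\{n^{4/5},k^{1/4}n^{3/4}\})$ | $n^{1/2-\epsilon}$, for $k=1$ |
| DIC, only designated nodes count (including those of $S$) | $n$ (trivial) | $n^{1-\epsilon}$, for $k=1$ |

With known parameters, the greedy algorithm has the same guarantee under both models [12]. With intervals and constant $k$, the worst case can be approximated within a polylogarithmic factor under one model, and only within a polynomial factor under the other.

For the third question, the factors in the first four rows carry over to finding the most robust *distribution* over seed sets, with no extra seeds. The $n^{1/2-\epsilon}$ hardness carries over as well, assuming $\mathrm{NP}\ne\mathrm{RP}$.

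Both of our algorithms guess a competitor $t$. They raise edge parameters wherever $t$ is much more likely to arrive than $S$. Under DLT, each node is activated along a single path, so the gain of $S$ can be charged to the paths of $t$. Cycles distort this accounting, and a loop-erasure argument shows that the distortion is only logarithmic. Under DIC, many weak signals from $S$ can merge into a strong one. Our reduction uses this to penalize inconsistent choices by the adversary.

## 2 Related Work

The closest work is [10]. Besides the results above, it proves that *choosing* robust seeds under DIC with intervals is hard, even with a small logarithmic factor of extra seeds. This does not settle the present question, because on those instances a bad scenario is found by looking for an element that the seeds leave uncovered. The earlier note [9] proves $n^{1-\epsilon}$ hardness for a different task, namely finding the seed set whose influence differs most between two fixed scenarios.

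Chen et al. [6] bound the robust ratio of a greedy solution from below by comparing the two extreme scenarios. Lowalekar et al. [14] apply constraint generation heuristically to a regret objective. Nannicini et al. [15] give an exact integer programming method for a robust threshold model. Kalimeris et al. [11] treat scenarios governed by a low-dimensional hyperparameter. Staib and Jegelka [18] study the adversary's problem for the absolute influence in budget allocation. Computing randomized robust solutions by no-regret learning is a known technique; see [5]. We know of no previous nontrivial worst-case guarantee, or hardness of approximation, for finding the scenario that minimizes the ratio.

Lemma 3 rests on the standard formula for the law of a loop-erased walk [13]. The first bound in Lemma 5 is a version of the cluster-size bound of Aizenman and Newman [1]. The second is an exponential analogue, for acyclic networks, of a variance bound of Sadeh et al. [17]. The arrangement of clauses in our main reduction follows the classical reduction to paths with forbidden pairs [7].

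## 3 Models and Problem Definition

### 3.1 Influence Diffusion Models

The network is a simple directed graph on a set $V$ of $n\ge3$ nodes, with a parameter $p_{uv}$ on each edge $(u,v)$. We use the live-edge descriptions of [12].

- Under **DIC**, each edge $e$ is live independently with probability $p_e$.
- Under **DLT**, each node $v$ independently selects at most one live incoming edge, choosing $(u,v)$ with probability $p_{uv}$.

A seed set $A$ activates the set $R_p(A)$ of nodes reachable from it along live edges. Write $\pi_p^A(z)=\Pr[z\in R_p(A)]$. Given node scores $c_z\in[0,1]$, the influence of $A$ is
$$\sigma_p(A)=\sum_z c_z\,\pi_p^A(z).$$
Unless stated otherwise, we use *unit scores* $c_z=1$. Influence is monotone and submodular in $A$, and monotone in $p$. We identify a node with its singleton set. The *depth* of an acyclic network is the largest number of nodes on a path.

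### 3.2 Worst-Case Influence Functions

Each edge $e$ has an interval $[\ell_e,r_e]\subseteq[0,1]$, and a scenario is a vector $p$ with $\ell\le p\le r$. Under DLT we require $\sum_u r_{uv}\le1$ for every $v$, as in [9]. For $k\le n$, define
$$\mathrm{OPT}_p=\max_{|T|\le k}\sigma_p(T),\qquad \rho_p(S)=\frac{\sigma_p(S)}{\mathrm{OPT}_p},\qquad \rho(S)=\min_p\rho_p(S).$$

**Definition 1 (Worst-Case Influence).** The input consists of the intervals, $k$, and a set $S$ with $|S|\le k$ and $\sigma_\ell(S)\ge1$. An $\alpha$-approximation is a scenario $p$ with $\rho_p(S)\le\alpha\,\rho(S)$.

With unit scores, $\sigma_\ell(S)\ge1$ just says that $S$ is nonempty. All ratios lie in $[1/n,1]$, so every scenario is an $n$-approximation.

**Definition 2 (Randomized Robust Influence Maximization).** Find a distribution $\mathcal D$ over sets of at most $k$ nodes that maximizes $\min_p\mathbb E_{S\sim\mathcal D}[\rho_p(S)]$.

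Our algorithms are randomized, run in polynomial time, and succeed with high probability. They estimate activation probabilities by simulation, to inverse polynomial accuracy, and we condition on all estimates being accurate. Simulation and the greedy algorithm determine $\rho_p(S)$ within a factor 2 for any given $p$. It therefore suffices to produce a polynomial list of scenarios that contains a good one.

The lists consist of scenarios $p^x$, for $x\in[0,1]^V$, defined by
$$p^x_{uv}=\ell_{uv}+x_u(r_{uv}-\ell_{uv}).$$
We write $\sigma_x$ and $\pi_x$ for the corresponding quantities. For a fixed competitor $t\in V$, let
$$a_x(u)=\pi_x^t(u),\qquad b(u)=\pi_\ell^S(u).$$

## 4 Algorithms and Hardness

We first state the limits on what an algorithm can achieve. The proofs are in Appendices A and B.

**Theorem 1.** *For every $\epsilon>0$ there is a $\delta>0$ such that the following hold for DIC with $k=1$, even on acyclic networks of depth at most $n^\epsilon$ with $\ell_e\ge(1-n^{-\delta})r_e$ for all edges.*

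1. *With scores in $\{0,1\}$, it is NP-hard to distinguish $\rho(S)=1$ from $\rho(S)\le n^{-1+\epsilon}$.*
2. *With unit scores, it is NP-hard to distinguish $\rho(S)=1$ from $\rho(S)\le n^{-1/2+\epsilon}$.*
3. *With unit scores, Randomized Robust Influence Maximization has no polynomial-time $n^{1/2-\epsilon}$-approximation unless $\mathrm{NP}=\mathrm{RP}$.*

A given scenario can be evaluated by simulation. Hence Parts 1 and 2 also rule out the corresponding approximations for Worst-Case Influence, unless $\mathrm{NP}=\mathrm{RP}$.

**Theorem 2.** *Assuming randomized Gap-ETH, Worst-Case Influence under DLT has no polynomial-time $\alpha(k)$-approximation with $\alpha(k)=o(k)$, even on acyclic networks of depth 3 with unit scores.*

### 4.1 The Linear Threshold Model

Consider the *backward chain*, which moves from $v$ to $u$ with probability $p_{uv}$ and dies with the remaining probability. The *weight* of a walk is the product of its step probabilities. A walk is *simple* if it repeats no node. A *trajectory to $A$* is a walk whose last node, and no other, lies in $A$.

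Distinct trajectories from $z$ to $A$ are disjoint events, so their total weight is at most 1. The simple ones have total weight $\pi_p^A(z)$.

We will cut simple walks and join their pieces in new ways, which may create repeated nodes. Call a walk $(v_0,\dots,v_m)$ *two-piece* if $(v_0,\dots,v_j)$ and $(v_j,\dots,v_m)$ are both simple for some $j$.

**Lemma 3.** *Let $h=\pi_p^A(z)$. The two-piece trajectories from $z$ to $A$ have total weight at most $h(1+\ln(1/h))$, read as $0$ if $h=0$.*

*Proof.* If $h=0$, no trajectory has positive weight, so assume $h>0$. Let $\eta=(\eta_0,\dots,\eta_m)$ be a simple trajectory from $z$ to $A$, with weight $w(\eta)$. For $i<m$, let $q_i(\eta)$ be the probability that the chain started at $\eta_i$ returns to $\eta_i$ before visiting $A\cup\{\eta_0,\dots,\eta_{i-1}\}$. Put $Q(\eta)=\sum_i q_i(\eta)$.

Inserting any number of these first-return loops at each $\eta_i$ gives a trajectory to $A$. That trajectory determines $\eta$ and the loops, because $\eta_{i+1}$ is the node following the last visit to $\eta_i$. Therefore
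$$\sum_\eta w(\eta)e^{Q(\eta)}\le\sum_\eta w(\eta)\prod_i\frac1{1-q_i(\eta)}\le1.$$
Jensen's inequality for the distribution $w(\eta)/h$ gives $\sum_\eta w(\eta)Q(\eta)\le h\ln(1/h)$.

Now take a two-piece trajectory that is not simple. Let $i$ be the smallest index whose node recurs, say $v_i=v_{i'}$. No node occurs three times, and $i<j<i'$. Delete the loop between positions $i$ and $i'$. The result is a simple trajectory $\eta$, since $v_0,\dots,v_{i-1}$ occur only once and $(v_{i'},\dots,v_m)$ is simple. The deleted loop is one of those counted by $q_i(\eta)$.

The non-simple two-piece trajectories thus have total weight at most $\sum_\eta w(\eta)Q(\eta)$. The simple ones have total weight $h$. ∎

Let $\Gamma=1+\ln n$ in general, and $\Gamma=1$ for acyclic networks, where every walk is simple. By Lemma 3 and concavity, whenever $\sigma_p(A)\ge1$,
$$\sum_z c_z\cdot(\text{weight of two-piece trajectories from $z$ to $A$})\le\Gamma\,\sigma_p(A).\tag{1}$$

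The idea of the algorithm is as follows. Raising the edges out of $u$ helps $S$, which reaches $u$ with probability $b(u)$ even when nothing is raised. To pay for this, we set aside a fraction $1-x_u$ of the flow of $t$ across the raised edges. Only the remaining fraction $x_u$ may pay for nodes further downstream.

> **Algorithm 1: Raise$(t,\theta)$**
> 1. Set $x\leftarrow0$ and $\zeta\leftarrow1/(3n^2)$.
> 2. For each $u$, estimate $(1-x_u)a_x(u)-\theta b(u)$ within $\pm\zeta$.
> 3. If some estimate is at least $2\zeta$, increase that $x_u$ by $\zeta$ and return to Step 2.
> 4. Return $\bar p=p^{\bar x}$, where $\bar x_u=1$ if $x_u>0$, and $\bar x_u=0$ otherwise.

We run Raise for every $t\in V$ and every power of two $\theta\in[1/n,n]$.

**Theorem 4.** *Under DLT, with arbitrary scores in $[0,1]$, one of the returned scenarios satisfies $\rho_{\bar p}(S)\le18k\Gamma^2\rho(S)$. Hence Worst-Case Influence has an $O(k\log^2n)$-approximation, and an $O(k)$-approximation on acyclic networks.*

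*Proof.* A coordinate is increased only when the true value in Step 2 is at least $\zeta$. So $x_u\le1$ throughout, and there are at most $n/\zeta$ increases. The value is still nonnegative after the increase, and increasing other coordinates cannot lower it. The final vector $x$ therefore satisfies
$$\theta b(u)\le(1-x_u)a_x(u)\quad\text{if }x_u>0,\tag{2}$$
$$(1-x_u)a_x(u)\le\theta b(u)+3\zeta\quad\text{for all }u.\tag{3}$$

In any scenario $p$, split a backward step into $u$ along an edge $e$ into three parallel steps:

- a *base* step, of weight $\ell_e$;
- an *unmarked extra* step, of weight $x_u(p_e-\ell_e)$;
- a *marked extra* step, of weight $(1-x_u)(p_e-\ell_e)$.

Base and unmarked steps together have weight at most $p^x_e$, with equality when $p=\bar p$.

**The gain of $S$ is small.** Work in $\bar p$. Let $f(z,u)$ be the total weight of simple walks from $z$ to $u$ whose last step is extra. It vanishes unless $x_u>0$. A simple trajectory to $S$ either has only base steps, or can be cut after its last extra step. Using (2),
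$$\pi_{\bar p}^S(z)\le b(z)+\sum_u f(z,u)b(u)\le b(z)+\frac1\theta\sum_u f(z,u)(1-x_u)a_x(u).$$

The last sum counts walks made of a simple piece ending in a marked step, followed by a simple trajectory to $t$ with no marked step. Each labeled walk is counted once, since the cut follows its last marked step.

Such a walk visits $t$ once or twice. In the first case, it is a two-piece trajectory to $t$. In the second case, it is a simple trajectory to $t$ followed by a first return to $t$, and these walks have total weight at most $\pi_{\bar p}^t(z)$. By (1), provided that $\sigma_{\bar p}(t)\ge1$,
$$\sigma_{\bar p}(S)\le\sigma_\ell(S)+\frac{2\Gamma}{\theta}\,\sigma_{\bar p}(t).\tag{4}$$

**The loss of $t$ is small.** Now work in an arbitrary scenario $p$, and consider the simple trajectories from $z$ to $t$. Those meeting $S$ have total weight at most $\pi_p^S(z)$. Those with no marked step have total weight at most $a_x(z)$. Cut each remaining one after its last marked step.

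Let $f'(z,u)\le1$ be the total weight of simple walks from $z$ to $u$ that avoid $S$ and end in an extra step. Using (3),
$$\begin{aligned}
\pi_p^t(z)&\le\pi_p^S(z)+a_x(z)+\sum_u f'(z,u)(1-x_u)a_x(u)\\
&\le\pi_p^S(z)+a_x(z)+\theta\sum_u f'(z,u)b(u)+3\zeta n.
\end{aligned}$$
The last sum counts two-piece trajectories to $S$. Each labeled trajectory is counted once, since the cut follows its last extra step. By (1) and $3\zeta n^2=1\le\sigma_p(S)$,
$$\sigma_p(t)\le\sigma_{\bar p}(t)+(2+\theta\Gamma)\,\sigma_p(S).\tag{5}$$

**Choice of parameters.** Let $p$ be a worst-case scenario and $t$ its most influential node. By subadditivity,
$$\lambda:=\frac{\sigma_p(t)}{\sigma_p(S)}\ge\frac1{k\rho(S)}.$$
If $\lambda<8$, every scenario is an $8k$-approximation. Otherwise, consider the run for $t$ with $\lambda/(8\Gamma)\le\theta\le\lambda/(4\Gamma)$. By (5),
$$\sigma_{\bar p}(t)\ge\tfrac\lambda2\,\sigma_p(S)\ge\tfrac\lambda2\,\sigma_\ell(S)\ge1.$$
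Then (4) gives
$$\rho_{\bar p}(S)\le\frac{\sigma_{\bar p}(S)}{\sigma_{\bar p}(t)}\le\frac{2+16\Gamma^2}{\lambda}\le18k\Gamma^2\rho(S).\qquad∎$$

### 4.2 The Independent Cascade Model

By Theorem 1, a nontrivial algorithm for DIC must use the fact that every node counts. With unit scores, a bound on all single-node influences also limits the size of rare large cascades. We raise parameters gradually and use this limit for as long as it applies.

**Lemma 5.** *Under DIC with unit scores, suppose that $\sigma_p(v)\le L$ for all $v$. Then for all $y\ge0$,*
$$\Pr\big[|R_p(S)|>2\sigma_p(S)+8L^2y\big]\le e^{-y}.$$
*On an acyclic network of depth $d$, the same holds with $4dL$ in place of $8L^2$.*

*Proof.* Examine the edges from active to inactive nodes one at a time. Let $N$ be the current number of active nodes, and $Y$ the conditional expectation of the final number.

When an edge of probability $q$ is examined, the two possible new values of $Y$ differ by some $\Delta\in[0,L]$, because edges between inactive nodes are still unexamined. The increment $\xi$ of $2Y-N$ is $2(1-q)\Delta-1$ with probability $q$, and $-2q\Delta$ otherwise. So $\mathbb E\xi=-q$, $|\xi|\le2L$, and $\mathbb E\xi^2\le8qL^2$.

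For $\mu=1/(8L^2)$, we get $\mathbb Ee^{\mu\xi}\le1-\mu q+8\mu^2qL^2=1$. The process $2Y-N$ starts at most at $2\sigma_p(S)$ and ends at $|R_p(S)|$. Markov's inequality gives the first bound.

In the acyclic case, partition the nodes into $d$ layers so that every edge goes to a later layer. Let $Y_j$ be the expected final size given the states of the first $j$ layers. Given the earlier layers, the nodes of layer $j$ are active independently. Moreover, $Y_j$ is a nonnegative monotone submodular function of the active ones, with marginal values at most $L$.

For such a function $F$ of independent bits, $\mathbb Ee^{\mu F/L}\le\exp((e^\mu-1)\mathbb EF/L)$ for $\mu\ge0$ [3, 20]. Apply this to $Y_d,\dots,Y_1$ in turn, starting from $\mu=1/(4d)$. Since $e^\mu-1\le\mu(1+\mu)$, the parameter stays at most $1/(2d)$. Hence
$$\mathbb Ee^{|R_p(S)|/(4dL)}\le e^{2\sigma_p(S)/(4dL)},$$
and Markov's inequality applies again. ∎

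For $U\subseteq V$, put
$$a_x(U)=\sum_{u\in U}a_x(u),\qquad b(U)=\Pr[R_\ell(S)\cap U\ne\emptyset].$$
The algorithm has two versions. In the *general version*, $\mathcal U$ is the family of singletons. In the *acyclic version*, it is the family of all nonempty sets.

> **Algorithm 2: Admit$(t,\theta)$**
> 1. Set $W\leftarrow\emptyset$ and $x\leftarrow0$. Record $p^x$.
> 2. While some $U\in\mathcal U$ disjoint from $W$ has $a_x(U)>\theta b(U)$:
>    - add $U$ to $W$;
>    - for each $u\in U$ in turn, raise $x_u$ to 1 in steps of $n^{-2}$, recording $p^x$ after every step.

We run Admit for every $t\in V$ and every power of two $\theta\in[1,200n^5]$.

To implement the test, estimate all differences $a_x(U)-\theta b(U)$ within $n^{-2}/2$, and accept $U$ if its estimate exceeds $n^{-2}/2$. By Hoeffding's inequality, polynomially many simulations give this accuracy for all $2^n$ sets at once. The estimate is a linear function minus an explicit coverage function, so it can be maximized by a minimum cut computation [16]. Thus every accepted set passes the exact test, and at termination
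$$a_x(U)\le\theta b(U)+n^{-2}\quad\text{for all }U\in\mathcal U\text{ disjoint from }W.\tag{6}$$

**Theorem 6.** *Under DIC with unit scores, Worst-Case Influence can be approximated within a factor*
$$O\big(\min\{(n^4\log n)^{1/5},\,(kn^3\log n)^{1/4}\}\big).$$
*On acyclic networks of depth $d$, it can be approximated within a factor $O(\sqrt{knd}\,\log n)$.*

*Proof.* We couple $\ell$ with another scenario by replacing each edge with two independent parallel copies. The base copy has probability $\ell_e$, and the extra copy supplies the remainder.

We use two facts about increasing events under a product measure. They are positively correlated (Harris's inequality [8]). The probability that two of them are witnessed by disjoint sets of live edges is at most the product of their probabilities (the BK inequality [2]).

Let $\gamma\ge1$ be the largest value of $1/\rho_p(S)$ among all recorded scenarios, and let $\lambda=1/\rho(S)$. We must bound $\lambda/\gamma$. Put $C=\sigma_\ell(S)$ and $L=\gamma C$. Since $\ell$ is recorded, $\mathrm{OPT}_\ell\le L$. In particular, $k\le L$, and $\sigma_\ell(v)\le L$ for all $v$.

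Let $\kappa=1$ in the general version and $\kappa=d\ln n$ in the acyclic version. Fix any $t$, and consider its run with $100\gamma L\kappa\le\theta<200\gamma L\kappa$.

**All single-node influences stay at most $4L$.** Each step changes an influence by at most 1. If the claim fails, then at the first violation the largest single-node influence lies in $(4L,5L]$. The accepted sets are disjoint and $a_x$ only grows, so at that moment
$$B:=\sum_{U\text{ accepted}}b(U)\le\frac{\sigma_x(t)}\theta\le\frac1{20\gamma\kappa}.$$

In the general version, cut a live path from $S$ just before its first extra copy, which must leave a node of $W$. The BK inequality gives
$$\sigma_x(S)\le C+\sum_{u\in W}b(u)\sigma_x(u)\le C+5LB\le2C.$$

In the acyclic version, the cascade of $S$ equals $R_\ell(S)$ unless $R_\ell(S)$ meets $W$, an event of probability at most $B$. Lemma 5 with $y=\ln n$ gives
$$\sigma_x(S)\le C+B\big(2\sigma_x(S)+20dL\ln n\big)+1\le3C+\tfrac1{10}\sigma_x(S).$$

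In both versions, $\sigma_x(S)\le4C$ while some node has influence above $4\gamma C$. This contradicts the definition of $\gamma$.

**No scenario is much better for $t$.** Let $x$ and $W$ be final, and let $p$ be any scenario. Edges leaving $W$ are at their upper endpoints in $p^x$. Cut a live path from $t$ at its first node outside $W$, if there is one. The BK inequality gives
$$\sigma_p(t)\le4L+\sum_{u\notin W}a_x(u)\sigma_p(u).\tag{7}$$

In the general version, (6) bounds the sum by $\theta\sum_u b(u)\sigma_p(u)+1$. By Harris's inequality,
$$b(u)\,\pi_p^u(z)\le\Pr[u\in R_\ell(S)\text{ and }z\in R_p(S)].$$
Summing over $u$ and $z$, and applying Lemma 5 to $\ell$ with $y=2\ln n$,
$$\sum_u b(u)\sigma_p(u)\le\mathbb E\big[|R_\ell(S)|\,|R_p(S)|\big]\le(2C+16L^2\ln n)\,\sigma_p(S)+1.$$
Hence $\sigma_p(t)=O(\gamma L^3\log n)\,\sigma_p(S)$.

In the acyclic version, let $U_y=\{u\notin W:\sigma_p(u)\ge y\}$. Fix a topological order. The event that $u$ is the first node of $U_y$ activated by $S$ depends only on edges whose heads are at or before $u$. It is therefore independent of $R_p(u)$. It follows that
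$$\sigma_p(S)\ge y\Pr[R_p(S)\cap U_y\ne\emptyset]\ge y\,b(U_y).$$
By (6), the sum in (7) equals
$$\int_0^n a_x(U_y)\,dy\le\theta\int_0^n\min\{1,\sigma_p(S)/y\}\,dy+1\le\theta(1+\ln n)\,\sigma_p(S)+1.$$
Hence $\sigma_p(t)=O(\gamma Ld\log^2n)\,\sigma_p(S)$.

**Conclusion.** These bounds hold for all $t$ and $p$, and $\mathrm{OPT}_p\le k\max_t\sigma_p(t)$. We also have $\lambda\le n/C$.

In the general version, $\lambda=O(k\gamma^4C^3\log n)$. Multiplying by $\lambda^3\le(n/C)^3$ gives $(\lambda/\gamma)^4=O(kn^3\log n)$. Substituting $k\le\gamma C$ and multiplying instead by $\lambda^4\le(n/C)^4$ gives $(\lambda/\gamma)^5=O(n^4\log n)$.

In the acyclic version, $\lambda=O(k\gamma^2Cd\log^2n)$. Multiplying by $\lambda\le n/C$ gives $(\lambda/\gamma)^2=O(knd\log^2n)$. ∎

### 4.3 Column Generation

He and Kempe suggest alternating between improving the seeds and generating a scenario that is bad for them. We implement this for randomized seeds, using gradient steps to bound the number of rounds.

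**Theorem 7.** *With unit scores, Randomized Robust Influence Maximization can be approximated within the same asymptotic factors as in Theorem 4 (for DLT) and Theorem 6 (for DIC).*

*Proof.* Let $\mathcal P=\{y\in[0,1]^V:\sum_v y_v=k\}$. Let $X_z$ be the random set of nodes from which $z$ is reachable in scenario $p$. Define the concave function
$$F_p(y)=\sum_z\mathbb E\min\Big\{1,\sum_{v\in X_z}y_v\Big\}.$$
Every random seed set with marginals $y$ has expected influence at most $F_p(y)$. Two ways of choosing seeds achieve at least $(1-1/e)F_p(y)$: including each $v$ independently with probability $y_v$, and making $k$ independent draws from $y/k$. In particular, $1\le F_p(y)\le2\,\mathrm{OPT}_p$.

To find a bad scenario for $y$, add a node $s$ with an edge of known parameter $y_v$ to every $v$. Under DLT, also multiply the intervals of the other edges into $v$ by $1-y_v$. This preserves acyclicity and adds at most one to the depth. Denote quantities in the new network by primes.

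Seeding $s$ simulates independent seeding, so $\sigma'_p(s)=\Theta(F_p(y))$. For $T\subseteq V$,
$$\sigma'_p(T)\le\sigma_p(T)\le\sigma'_p(T)+\sigma'_p(s),$$
and therefore $\mathrm{OPT}'_p=\Theta(\mathrm{OPT}_p)$. If $\alpha$ is the factor from Theorem 4 or 6, applying that theorem to $S=\{s\}$ yields a scenario $p$ with
$$\frac{F_p(y)}{\mathrm{OPT}_p}\le O(\alpha)\cdot\min_{p'}\frac{F_{p'}(y)}{\mathrm{OPT}_{p'}}.\tag{8}$$

In round $j$, we have a point $y_j\in\mathcal P$ and obtain such a scenario $p_j$. Replace $F_{p_j}$ by an average over polynomially many simulations, and divide by the greedy estimate of $\mathrm{OPT}_{p_j}$. This gives an explicit concave function $f_j$ with a polynomial Lipschitz constant. By Hoeffding's inequality on a net of $\mathcal P$, it is within a constant factor of $F_{p_j}/\mathrm{OPT}_{p_j}$ everywhere on $\mathcal P$. Obtain $y_{j+1}$ by a projected supergradient step on $f_j$.

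For any sequence of $G$-Lipschitz concave functions on a domain of diameter $\Delta$, this method has average regret $O(G\Delta/\sqrt J)$ after $J$ rounds [21]. Let $\rho^*\ge1/n$ be the optimum in Definition 2. We may assume that an optimal distribution uses sets of size exactly $k$. Its marginals $y^*$ satisfy $f_j(y^*)=\Omega(\rho^*)$ for all $j$.

After polynomially many rounds, therefore, $\max_j f_j(y_j)=\Omega(\rho^*)$. By (8), the maximizing $y_j$ has $F_p(y_j)/\mathrm{OPT}_p=\Omega(\rho^*/\alpha)$ in every scenario $p$. Return the distribution of $k$ independent draws from $y_j/k$. ∎

## 5 Future Work

For DIC with unit scores on arbitrary networks, we have not determined the optimal exponent. It lies between $1/2$ and $4/5$, and is at most $3/4$ for constant $k$. Much of the gap comes from rare cascades that are far larger than any node's expected influence, as in critical branching processes.

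For DLT, it is open whether cycles force a factor that grows with $n$. Our results also do not cover continuous-time models with a finite observation window. Finally, it would be useful to measure on real networks how much worse the scenarios found by Algorithms 1 and 2 are than randomly sampled ones.

## References

[1] M. Aizenman and C. Newman. Tree graph inequalities and critical behavior in percolation models. *J. Stat. Phys.*, 1984.

[2] J. van den Berg and H. Kesten. Inequalities with applications to percolation and reliability. *J. Appl. Probab.*, 1985.

[3] S. Boucheron, G. Lugosi, and P. Massart. A sharp concentration inequality with applications. *Random Struct. Algorithms*, 2000.

[4] P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai, and L. Trevisan. From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. *FOCS*, 2017.

[5] R. Chen, B. Lucier, Y. Singer, and V. Syrgkanis. Robust optimization for non-convex objectives. *NeurIPS*, 2017.

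[6] W. Chen, T. Lin, Z. Tan, M. Zhao, and X. Zhou. Robust influence maximization. *KDD*, 2016.

[7] H. Gabow, S. Maheshwari, and L. Osterweil. On two problems in the generation of program test paths. *IEEE Trans. Softw. Eng.*, 1976.

[8] T. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 1960.

[9] X. He and D. Kempe. Stability of influence maximization. arXiv:1501.04579, 2015.

[10] X. He and D. Kempe. Robust influence maximization. *KDD*, 2016. arXiv:1602.05240.

[11] D. Kalimeris, G. Kaplun, and Y. Singer. Robust influence maximization for hyperparametric models. *ICML*, 2019.

[12] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

[13] G. Lawler and V. Limic. *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.

[14] M. Lowalekar, P. Varakantham, and A. Kumar. Robust influence maximization. *AAMAS*, 2016.

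[15] G. Nannicini, G. Sartor, E. Traversi, and R. Wolfler Calvo. An exact algorithm for robust influence maximization. *IPCO*, 2019.

[16] J. Rhys. A selection problem of shared fixed costs and network flows. *Management Science*, 1970.

[17] G. Sadeh, E. Cohen, and H. Kaplan. Sample complexity bounds for influence maximization. *ITCS*, 2020.

[18] M. Staib and S. Jegelka. Robust budget allocation via continuous submodular functions. *ICML*, 2017.

[19] L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theor. Comput. Sci.*, 1986.

[20] J. Vondrák. A note on concentration of submodular functions. arXiv:1005.2791, 2010.

[21] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Proof of Theorem 1

We reduce from 3-SAT. Fix an integer $H$, sufficiently large in terms of $\epsilon$. Let $\varphi$ have $M$ clauses, each with three literal occurrences. By repeating clauses, we may assume that $M$ is sufficiently large in terms of $H$. The seed set is $S=\{s\}$.

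**Locks.** The only uncertain edges belong to *switches*. A switch is a path of $M^2$ edges, each with interval $[1-1/M,1]$. When *open* (at its upper endpoints), it always transmits. When *closed* (at its lower endpoints), it transmits with probability at most $e^{-M}$.

Fix an integer $g\ge M$ and a real $\beta\le M^{-3}$, with $g$ and $1/\beta$ polynomial in $M$. A *block* has nodes $y_0,\dots,y_M$. For each occurrence $\omega$ in clause $i$, it also has nodes $u_{\omega,j}$ and $v_{\omega,j}$ for $1\le j\le g$, a *collector* $c_\omega$, and an *alarm* $e_\omega$. They are connected as follows:

- $y_{i-1}\to u_{\omega,j}$ has probability 1, and $s\to u_{\omega,j}$ has probability $\eta=M^4\beta/g$.
- A switch leads from $u_{\omega,j}$ to $v_{\omega,j}$.
- $v_{\omega,j}\to c_\omega$ has probability $M/g$, and $v_{\omega,j}\to e_\omega$ has probability 1.
- A switch, the *gate* of $\omega$, leads from $c_\omega$ to $y_i$.
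- For each complementary occurrence $\omega'$ in a later clause, there is a *conflict edge* $e_\omega\to c_{\omega'}$ of probability $1/(20M^2)$.

A $(g,\beta)$-*lock* consists of $M$ blocks in series. Its first and last nodes are its *entry* and *exit*. It is acyclic, has depth $O(M^4)$, and has at most $M^5g$ nodes.

Let $\tau$ be the probability that the entry reaches the exit. Let the *leak* be the probability that $s$ reaches the exit using only the edges just listed.

**Lemma 8.** *If $\varphi$ is satisfiable, some setting of the lock has $\tau\ge1/2$ and leak at most $2M^7\beta/g$. If $\varphi$ is unsatisfiable, every setting has leak at least $\beta\tau-2^{-M}$.*

*Proof.* Given a satisfying assignment, choose one true occurrence in each clause of each block. Open all switches of the chosen occurrences, and close the others. Then $\tau\ge1-M^2e^{-M}\ge1/2$.

Suppose that no closed switch transmits. A path from $s$ reaches its first $y$-node through the collector of a chosen occurrence $\omega$. It cannot enter that collector by a conflict edge, since the complementary occurrences are closed. So it begins with $s\to u_{\omega,j}$ and uses $v_{\omega,j}\to c_\omega$ for some $j$. The leak is therefore at most
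$$M^2\cdot g\cdot\eta\cdot\frac Mg+3M^2(g+1)e^{-M}\le\frac{2M^7\beta}g.$$

Now let $\varphi$ be unsatisfiable, and fix any setting. If every block transmits with probability below $1/2$, then $\tau\le2^{-M}$ and the claim holds. Otherwise, take a block that transmits with probability at least $1/2$.

The probability that any of its conflict edges is live is less than $1/4$. So without those edges, it still transmits with probability at least $1/4$. This probability is a product over the clauses. Hence every suffix of the block transmits with probability at least $1/4$, and every clause has an occurrence that transmits with probability at least $1/12$.

Choose one such occurrence per clause. Since $\varphi$ is unsatisfiable, two of them are complementary, say $\omega$ and a later $\omega'$. The transmission probabilities of the $g$ parallel switches of $\omega$ sum to at least $g/(12M)$. So $s$ reaches $e_\omega$ with probability at least
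$$1-e^{-\eta g/(12M)}\ge M^3\beta/24.$$
From there, it can use the conflict edge, the gate of $\omega'$, the rest of the block, and the later blocks. These involve disjoint sets of edges, so the leak is at least
$$\frac{M^3\beta}{24}\cdot\frac1{20M^2}\cdot\frac1{12}\cdot\frac14\cdot\tau\ge\beta\tau.\qquad∎$$

**The network.** One lock is not enough, because a competitor could be placed at its exit. We let influence grow over several levels, with locks at each level.

Let $D=M^8$ and $\beta_j=8D^{-j}$. Level 0 consists of a *root* $t$, regarded as an exit. For $1\le j\le H$, level $j$ consists of $D^{j+1}$ locks with parameters $(D^{H+1-j},\beta_j)$. Each exit at level $j-1$ has an edge of probability $\beta_j$ to each entry at level $j$.

Finally, there are $P$ *audience* nodes. The node $s$ and each exit at level $H$ have an edge of probability $\beta_{H+1}$ to each audience node.

The root and the locks form the *core*, which has at most $1+HM^5D^{H+2}<D^{H+3}$ nodes. Let $\mathrm{aud}(v)$ be the expected number of audience nodes reached from $v$. Below, $P$ is polynomial in $M$, and hence so is $n$.

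*Suppose that $\varphi$ is unsatisfiable.* We claim that in every scenario,
$$\mathrm{aud}(v)\le\mathrm{aud}(s)+1\quad\text{for every core node }v.\tag{9}$$
All paths from $v$ to the audience pass through one exit, say at level $j$. For $j=H$, the claim follows from the direct edges of $s$.

For $j<H$, this exit reaches the exits at level $j+1$ independently, each with probability $\beta_{j+1}\tau$, where $\tau$ belongs to the lock in question. By Lemma 8, leaks take $s$ to those exits independently, each with probability at least $\beta_{j+1}\tau-2^{-M}$. Both sets of exits are independent of the edges beyond them. We can couple the sets so that the first is contained in the second, except with probability $n2^{-M}$. Since $n^22^{-M}\le1$, this proves (9).

*Suppose that $\varphi$ is satisfiable.* Set every lock as in Lemma 8, and consider the cascade from $t$. If at least $D^{j-1}$ exits at level $j-1$ are active, the exits at level $j$ become active independently, each with probability at least $(1-e^{-8/D})/2\ge2/D$. By a Chernoff bound, at least $D^j$ of them do so, except with probability $e^{-D/4}$.

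So with probability at least $1/2$, there are at least $D^H$ active exits at level $H$. Each audience node is then reached with probability at least $4/D$. Thus
$$\mathrm{aud}(t)\ge2P/D.\tag{10}$$

A path from $s$ to the audience is either a direct edge or begins with a leak. By counting paths, an exit at level $j$ reaches a given audience node with probability at most $(8D)^{H-j}\beta_{H+1}$. Hence
$$\begin{aligned}
\mathrm{aud}(s)&\le P\beta_{H+1}\Big(1+\sum_{j=1}^H D^{j+1}\cdot\frac{2M^7\beta_j}{D^{H+1-j}}\cdot(8D)^{H-j}\Big)\\
&\le P\beta_{H+1}\big(1+16H8^HM^7\big)\le PD^{-H}.
\end{aligned}\tag{11}$$

In all three parts below, $n=M^{\Theta(H)}$ and the depth is $O(HM^4)$. This gives the stated restrictions on depth and interval width.

**Part 1.** Take $P=D^{H+3}$. Give score 1 to $s$ and the audience, and score 0 to the core. If $\varphi$ is unsatisfiable, (9) shows that $s$ is optimal in every scenario. If $\varphi$ is satisfiable, (10) and (11) give
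$$\rho(s)\le\frac{1+D^3}{2D^{H+2}}\le D^{1-H}.$$
Since $n\le2D^{H+3}$, this is at most $n^{-1+\epsilon}$.

**Part 2.** Take $P=D^{2H+3}$ and unit scores. Give $s$ an additional $D^{H+3}$ private followers, attached by edges of probability 1. They outnumber the core, so (9) again makes $s$ optimal in every scenario when $\varphi$ is unsatisfiable.

When $\varphi$ is satisfiable, the scenario above has $\sigma(s)\le3D^{H+3}$ and $\sigma(t)\ge2D^{2H+2}$. Since $n\le2D^{2H+3}$, we get $\rho(s)\le n^{-1/2+\epsilon}$.

**Part 3.** Consider $D^H$ formulas with $M$ clauses each, exactly one of which is satisfiable. Build one core per formula. All cores share $s$, its followers, and the audience from Part 2.

Give the root $t_i$ of core $i$ an edge of probability 1 to $s$. For every $j\ge2$, also give it an edge of probability $\beta_j$ to each entry at level $j$ of its own core. The network is acyclic and has at most $3D^{2H+3}$ nodes.

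Say that formula 1 is the satisfiable one. In every scenario, the following hold:

- Every other node $v$ of core 1 has $\mathrm{aud}(v)\le\mathrm{aud}(t_1)$, by the added edges. Since $t_1$ reaches the followers, $\sigma(v)\le\sigma(t_1)$.
- Every non-root node $v$ of another core has $\sigma(v)\le\sigma(s)\le\sigma(t_1)$, by (9).
- Every other root has $\sigma(t_i)\le(H+1)\sigma(s)$, by applying (9) to each of its $H$ groups of edges.

Thus $\rho(t_1)\ge1/(H+1)$.

Now set the locks of core 1 as in Lemma 8, and close all other switches. Then $\sigma(t_1)\ge2D^{2H+2}$. The event that some closed switch transmits contributes at most 1 to any influence.

Apart from that event, $s$ activates in each closed core an expected number of nodes at most
$$\sum_{j=1}^H D^{j+1}\cdot3M^2\cdot M^4\beta_j\cdot M^2=24HD^2\le D^3.$$
So $\sigma(s)\le5D^{H+3}$. A node of a closed core reaches only nodes of its own core, the audience of one exit at level $H$, and what $s$ reaches. Hence every node outside core 1 has influence at most $7D^{H+3}$, and ratio at most $4D^{1-H}$.

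Suppose that an $n^{1/2-\epsilon}$-approximation exists, and note that $n^{1/2-\epsilon}\le D^{H-2}$. Averaging the distributions returned by independent runs loses at most a factor 2 and makes the failure probability negligible. The result must put mass at least
$$\frac{D^{2-H}}{2(H+1)}-4D^{1-H}\ge D^{1-H}$$
on core 1. At most $D^{H-1}$ cores receive this much mass. We can therefore discard at least half of the formulas while keeping the satisfiable one.

This lets us solve any 3-CNF formula with a unique satisfying assignment. Maintain a list of at most $D^H/2$ prefixes that includes a prefix of that assignment. Extend each prefix by one bit in both ways, and impose the extensions on the formula by additional clauses. Pad the collection with unsatisfiable formulas, pad all formulas to $M$ clauses, and discard as above. After the last variable, check the remaining assignments. By the theorem of Valiant and Vazirani [19], a randomized polynomial-time algorithm for this promise problem implies $\mathrm{NP}=\mathrm{RP}$. ∎

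## B Proof of Theorem 2

Randomized Gap-ETH asserts that, for some constants $\epsilon_0,\delta_0>0$, no randomized algorithm distinguishes satisfiable 3-CNF formulas from those that are at most $(1-\epsilon_0)$-satisfiable in time $2^{\delta_0\nu}$. Here $\nu$ is the number of variables, and the formulas have $O(\nu)$ clauses.

Chalermsook et al. [4] derive the following consequence. There are constants $\delta_1,m_0>0$ such that, for all integers $K\ge m\ge m_0$, no algorithm running in time $O_{K,m}(N^{\delta_1\sqrt m})$ distinguishes $N$-vertex bipartite graphs containing a $K\times K$ biclique from those containing no $m\times m$ biclique.

Fix $m$ and $k$, and let $K=mk^{m+1}+4k$. Given a bipartite graph with sides $A$ and $B$ and $N\ge m$ vertices, construct the following DLT network:

- It contains the vertices of $A$, a node $s$, and $2N$ copies of each $v\in B$.
- Each copy of $v$ has an incoming edge of weight $1/(2N)$ from each neighbor of $v$, and one of weight $m/(2N)$ from $s$.
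- Each copy has $N$ private followers, attached by edges with interval $[0,1]$.
- The node $s$ has $KN$ private followers, attached by edges of weight 1.

The network has depth 3 and $O_K(N^3)$ nodes, and incoming weights sum to at most 1. Let $S$ consist of $s$ and $k-1$ of its followers.

For a scenario, let $y_v\in[0,N]$ be the total weight from a copy of $v$ to its followers, averaged over the copies. For $T\subseteq A$, let $d_T(v)$ be the number of neighbors of $v$ in $T$. Then
$$\sigma(S)=1+KN+m\sum_{v\in B}(1+y_v),\qquad\sigma(T)=|T|+\sum_{v\in B}d_T(v)(1+y_v).$$

Suppose that there is a $K\times K$ biclique. Set $y_v=N$ on its side in $B$, and $y_v=0$ elsewhere. Any $k$ of its vertices in $A$ have influence at least $kKN$, while $\sigma(S)\le4mKN$. Hence $\rho(S)\le4m/k$.

Suppose instead that there is no $m\times m$ biclique. For $T\subseteq A$ with $|T|\le k$, at most $mk^m$ vertices $v$ have $d_T(v)\ge m$. So in every scenario,
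$$\sigma(T)\le k(N+1)+m\sum_v y_v+mk^{m+1}N.$$
Seeds among the copies and followers add at most $k(N+1)$, and the resulting total is at most $\sigma(S)$. Seeding $s$ adds at most $\sigma(S)$. Hence $\rho(S)\ge1/2$.

Finally, suppose that an $\alpha(k)$-approximation exists with $\alpha(k)=o(k)$. Together with the construction and a factor-2 evaluation of its output, it takes time $O_K(N^c)$ for some constant $c$. Choose $m\ge m_0$ with $\delta_1\sqrt m>c$, and then $k$ with $4m\alpha(k)/k<1/5$. The returned scenario has ratio below $1/5$ in the first case and at least $1/2$ in the second. This distinguishes the two cases too quickly, a contradiction. ∎
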